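\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Birth of an Induction Head: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers copy information from their context using a two-layer circuit called an induction head.
Bietti, Cabannes, Bouchacourt, J\'egou and Bottou argued that, on a synthetic bigram task, three population gradient steps are enough to learn this circuit.
We give a short and complete proof of their theorem.
By symmetry, each of the first two steps is described by a single number.
The last two steps are read off the same table: its row means train the second attention layer, and the deviations from these means train the first.
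The proof covers Gaussian embeddings and random initialization, uses the exact softmax and the exact predictions, and only needs a vocabulary size linear in the sequence length.
\end{abstract}

\section{Introduction}

Language models can pick up a pattern from their prompt and continue it.
A basic circuit behind this ability is the \emph{induction head}~\cite{elhage,olsson}, a pair of attention layers that completes $[\ldots,\mathtt a,\mathtt b,\ldots,\mathtt a]$ with~$\mathtt b$.
It is easy to write down weights that implement this circuit.
It is harder to explain why gradient descent finds them, since each part seems useless without the others.

Bietti et al.~\cite{bietti} proposed an explanation on a synthetic bigram task.
Their Theorem~3 says that one gradient step on each of three matrices, taken from the top of the network down, produces the associative memories that form the circuit.
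The theorem is stated informally, and its derivation~\cite[Appendix~B.3]{bietti} has a separate computation in embedding space for each matrix.
The second gradient is split into three sums for each label--trigger pair, the first of which has four cases, and the third gradient is expanded into four further expectations.
Along the way, predictions are replaced by the uniform distribution, a softmax is linearized, and nearly orthogonal vectors are treated as orthogonal.

We show that most of these computations can be avoided, and that the approximations are not needed.
Our contributions are as follows:
\begin{itemize}[leftmargin=1em,topsep=0pt,itemsep=0pt]
\item We remove the embeddings and the random initialization by one continuity argument, and reduce the first two steps to the signs of two traces.
\item We express both key-query gradients through one $T\times T$ table, where $T$ is the sequence length. It then suffices to add up its row means and to locate its row maxima.
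\item We obtain a precise form of the theorem for any vocabulary size $N\ge16T$ and any key-query step-sizes, along with a guarantee on the trained network's predictions. The error terms in~\cite{bietti} require $N\gg T^2$.
\end{itemize}

\paragraph{Related work.}
The task, the architecture and the order of the steps are those of~\cite{bietti}, but we use none of its lemmas.
The closest later analysis is by Wang and Sato~\cite{wang}, who adapt the original decomposition to relative positional encodings.
Nichani, Damian and Lee~\cite{nichani} prove that induction heads are learned on in-context Markov chains, with a fixed output layer and a second layer initialized at a multiple of the identity.
We borrow three ideas from their work: a reduced model in token and position coordinates, the use of vocabulary symmetry, and the plan of locating the largest entry in each row of the first-layer gradient.
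Musat et al.~\cite{musat25,musat26} develop symmetry arguments of this kind in much greater generality, and Lemma~\ref{lem:sym} is an elementary instance.
Other analyses treat Markov data~\cite{chen,edelman}, or the second layer alone in finite dimension~\cite{vural}.
The results of~\cite{chen,edelman,musat25,musat26,nichani,vural} concern other tasks or training procedures, and we know of no earlier complete proof of the three-step theorem.

\section{Background}
\label{sec:background}

This section recalls the simplified transformer of~\cite{bietti} and the weights it should learn.

\paragraph{Transformer architecture.}
The input, output and positional embeddings $w_E(i),w_U(i),p_t\in\R^d$, for $i\in[N]$ and $t\in[T]$, are frozen, as are $W_V^1,W_O^1,W_V^2\in\R^{d\times d}$.
All their entries are independent $\mathcal N(0,1/d)$ variables.
Write $\Phi_1=W_O^1W_V^1$, and $\sigma$ for the softmax.
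On tokens $z_{1:T}\in[N]^T$, the attention weights $A$ and $a$ of the two layers and the logits $\xi$ are
\begin{equation}
\label{eq:model}
\begin{aligned}
A_{t,1:t}&=\sigma\big((p_t^\top W_K^1p_s)_{s\le t}\big), &
c_t&=w_E(z_T)^\top W_K^2\sum_{s\le t}A_{ts}\Phi_1w_E(z_s),\\
a&=\sigma(c_{1:T}), &
\xi_i&=w_U(i)^\top W_O^2W_V^2\sum_{t\le T}a_tw_E(z_t).
\end{aligned}
\end{equation}
The prediction is $\hat p=\sigma(\xi)$.
This is the architecture in which~\cite[Appendix~B.3]{bietti} completes its three steps, except that we do not linearize the second softmax.
The first two steps there keep some additional terms of the residual stream.
Appendix~\ref{app:variants} shows that our proof covers these variants, and the linearized one, as well.

\paragraph{Induction head mechanism.}
The target weights~\cite[Eq.~(7)]{bietti} are the associative memories
\begin{equation}
\label{eq:target}
W_K^1=\sum_{t=2}^Tp_tp_{t-1}^\top,\quad
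W_K^2=\sum_{i=1}^Nw_E(i)(\Phi_1w_E(i))^\top,\quad
W_O^2=\sum_{i=1}^Nw_U(i)(W_V^2w_E(i))^\top.
\end{equation}
The first makes each position look at its predecessor, the second selects the position whose predecessor equals $z_T$, and the third outputs the token found there.
As in~\cite{bietti}, a matrix has learned its memory when it scores the stored pairs above their competitors.

\section{Synthetic Setup}
\label{sec:setup}

We now describe the data and the training procedure, both from~\cite[Appendix~B.3]{bietti}.

\paragraph{Bigram data model.}
Draw a trigger $q$ and an output $y$ independently and uniformly from $[N]$.
Each token is drawn uniformly, except that $q$ is always followed by $y$.
We condition on the second occurrence of $q$ being at position $T$, and call $r$ the position of the first.
Up to time $T$ the output has been used only once, so given $q$, every sequence meeting this condition had the same probability $N^{-T}$.
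The conditional law is therefore the following:
\begin{itemize}[leftmargin=1em,topsep=2pt,itemsep=0pt]
\item $(q,r)$ is uniform on $[N]\times[T-1]$, and $z_r=z_T=q$;
\item given $(q,r)$, the other tokens are independent and uniform on $[N]\setminus\{q\}$;
\item the label is $y=z_{r+1}$. In particular, $y=q$ when $r=T-1$.
\end{itemize}

\paragraph{Training.}
The matrices $W_O^2,W_K^2,W_K^1$ start with independent $\mathcal N(0,1/d)$ entries, or at zero.
We take one gradient step on the population loss $L=-\E\log\hat p(y)$ for $W_O^2$, then one for $W_K^2$, then one for $W_K^1$, with step-sizes $\eta_1,\eta_2,\eta_3$ that do not depend on $d$.
Each gradient is evaluated at the current weights.

\section{The Score Table Viewpoint}
\label{sec:tables}

In this section, we replace each trained matrix by the table of scores it gives to pairs of embeddings, in the manner of the circuit matrices of~\cite{elhage}:
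\[
O_{ij}=w_U(i)^\top W_O^2W_V^2w_E(j),\qquad
K_{ij}=w_E(i)^\top W_K^2\Phi_1w_E(j),\qquad
P_{ts}=p_t^\top W_K^1p_s.
\]
The model~\eqref{eq:model} becomes
\begin{equation}
\label{eq:reduced}
A_{t,1:t}=\sigma(P_{t,1:t}),\qquad
c_t=\sum_{s\le t}A_{ts}K_{q,z_s},\qquad
a=\sigma(c),\qquad
\xi_i=\sum_ta_tO_{i,z_t},
\end{equation}
so $L$ is a smooth function of $(O,K,P)$ that does not involve $d$.
For orthonormal embeddings, the target~\eqref{eq:target} reads $O=K=I$ and $P_{ts}=\ind{s=t-1}$.
Adding a constant to all entries of $O$ or of $K$ changes no softmax.
Hence $I$ has the same effect as the centered identity $\Pi$, with entries $\Pi_{ij}=\ind{i=j}-1/N$.

\begin{lemma}[Training the tables directly]
\label{lem:reduce}
As $d\to\infty$, the tables after training converge in probability to those obtained by taking the three gradient steps directly on $O$, $K$ and $P$, starting from zero.
\end{lemma}

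\begin{lemma}[A trace determines the gradient]
\label{lem:sym}
If $O$ and $K$ are multiples of $\Pi$, then $\nabla_ML=\frac{\tr\nabla_ML}{N-1}\,\Pi$ for $M\in\{O,K\}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tables}.
They show that the first two steps can only produce multiples of the desired memories, so what remains for these steps is to find two signs.

\section{Learning Dynamics}
\label{sec:dynamics}

We now state the identity behind the last two steps, followed by the theorem.
The proofs are in Appendix~\ref{app:dynamics}.

\paragraph{One table for both attention layers.}
The tables $K$ and $P$ affect the loss only through the scores $c_t$.
Both gradients can therefore be expressed through a quantity $g_{ts}$, which measures the benefit of raising $c_t$ when position $s$ holds the trigger.

\begin{lemma}[Key-query gradients]
\label{lem:g}
Let $O=\alpha\Pi$, $K=b\Pi$ and $P=0$. Put $v_t=\ind{z_t=y}-\hat p(z_t)$ and, for $s\le t$,
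\[
g_{ts}=(T-1)\,\E\Big[\ind{z_s=q}\,a_t\sum_{u=1}^Ta_u(v_t-v_u)\Big],
\qquad \bar g_t=\frac1t\sum_{s\le t}g_{ts}.
\]
Then
\begin{equation}
\label{eq:two}
-\tr\nabla_KL=\frac{\alpha}{T-1}\sum_{t=1}^T\bar g_t,
\qquad
-\frac{\partial L}{\partial P_{ts}}=\frac{\alpha b}{(T-1)t}\,(g_{ts}-\bar g_t).
\end{equation}
\end{lemma}

The factors $\alpha$ and $\alpha b$ explain the top-down order: $K$ cannot move before $O$ has, and $P$ cannot move before both have.

\paragraph{Learning the induction head.}
The following is a precise form of~\cite[Theorem~3]{bietti}.

\begin{theorem}[Three gradient steps learn the induction head]
\label{thm:main}
Let $T\ge4$, $N\ge16T$, $0<\eta_1\le NT/2$ and $\eta_2,\eta_3>0$.
As $d\to\infty$, the tables after training converge in probability to deterministic limits satisfying:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item $O=\alpha\Pi$, with $\frac{\eta_1}{2NT}\le\alpha\le\frac{2\eta_1}{NT}$;
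\item $K=\beta\Pi$, with $\beta\ge\frac{\eta_2\alpha}{48NT^2}$;
\item $P_{t,t-1}\ge P_{ts}+\gamma\eta_3$ for all $2\le t\le T$ and $s\in[t]\setminus\{t-1\}$, where $\gamma>0$ does not depend on $\eta_3$.
\end{enumerate}
Moreover, let $0<\varepsilon<1/2$, and take $\eta_2$ and then $\eta_3$ large enough.
With probability tending to one as $d\to\infty$, the trained network has $A_{t,t-1}>1-\varepsilon$ for all $t\ge2$, and on every sequence with $r\ge2$ it has $a_{r+1}>1-\varepsilon$ and gives $y$ the unique largest logit.
\end{theorem}

Items (i)--(iii) are the three conclusions of~\cite[Appendix~B.3]{bietti}, and any fixed step-sizes are allowed once $N$ is large.
The restriction $r\ge2$ concerns only the final claim, and the target~\eqref{eq:target} needs it too: position~1 can only attend to itself, so it acts as its own predecessor (see also~\cite[Proposition~3]{wang}).

The reasons behind the three items are simple.
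For (i), the label always occurs in the context, while a typical token does not.
For (ii) and (iii), the label comes right after the trigger, so $g_{ts}$ is largest at $s=t-1$.
This gives the row maxima, and it makes the sum of the row means positive.

\section{Discussion}

We have reduced the three-step theorem to a count of label occurrences and two properties of one table.
Like the original derivation, the proof assumes one trigger, uniform distributions, population gradients, large dimension, and an architecture in which each matrix reads a designated part of the residual stream.
It controls the memories, the attention patterns and the top prediction, but does not claim a small loss, which would need a larger $\alpha$.
Since Lemma~\ref{lem:sym} relies on uniformity, non-uniform bigrams are a natural next case to study.

\appendix

\section{Score Tables with Random Vectors}
\label{app:tables}

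\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Each table has the form $M=U^\top WV$, where the columns of $U$ and $V$ are frozen embeddings or their images under $\Phi_1$ or $W_V^2$.
Since $\nabla_WL=U(\nabla_ML)V^\top$, a step on $W$ acts as
\[
M\leftarrow M-\eta\,(U^\top U)(\nabla_ML)(V^\top V).
\]
The final tables are thus a fixed continuous function of the Gram matrices and the initial tables.
It suffices to show that these tend in probability to $I$ and $0$, respectively.

The Gram matrices of the embeddings tend to $I$ by the law of large numbers.
This property passes from $X$ to $GX$ when $G$ is an independent matrix with $\mathcal N(0,1/d)$ entries: given $X$, the product $(Gx_i)^\top Gx_j$ has mean $x_i^\top x_j$ and variance at most $2\|x_i\|^2\|x_j\|^2/d$.
We apply this once for $W_V^2$ and twice for $\Phi_1$.
Finally, given $u$ and $v$, an initial entry $u^\top Wv$ has mean zero and variance at most $\|u\|^2\|v\|^2/d$.
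\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The data law is invariant under relabeling the vocabulary, so $L(ROR^\top,RKR^\top,P)=L(O,K,P)$ for every permutation matrix $R$.
Since $R\Pi R^\top=\Pi$, the gradient $\nabla_ML$ is fixed by all these conjugations.
It is therefore constant on the diagonal and constant off it.
Its entries sum to zero, because adding a constant to $M$ leaves $L$ unchanged.
Hence it is a multiple of $\Pi$, and $\tr\Pi=N-1$.
\end{proof}

\section{Gradient Dynamics}
\label{app:dynamics}

In this section, we prove Lemma~\ref{lem:g} and Theorem~\ref{thm:main}.
By Lemma~\ref{lem:reduce}, we may train the tables in~\eqref{eq:reduced} directly from zero.
We set $\delta=1/(4T)$, and write $\pm\delta$ for an error of absolute value at most $\delta$.

\subsection{Gradients on key-query matrices}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
For $\ell=-\log\hat p(y)$, we have $-\partial\ell/\partial a_t=\sum_i(\ind{i=y}-\hat p(i))O_{i,z_t}=\alpha v_t$.
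Let $f_t=\frac1t\sum_{s\le t}\ind{z_s=q}$.
Differentiating~\eqref{eq:reduced} gives
\[
-\frac{\partial\ell}{\partial c_t}=\alpha a_t\sum_ua_u(v_t-v_u),\qquad
\sum_i\frac{\partial c_t}{\partial K_{ii}}=f_t,\qquad
\frac{\partial c_t}{\partial P_{ts}}=\frac bt\big(\ind{z_s=q}-f_t\big).
\]
Apply the chain rule and take expectations.
\end{proof}

\paragraph{Evaluating the table.}
Suppose that $0<\alpha\le1$ and $b\ge0$.
For $s<T$, the event $z_s=q$ is the event $r=s$, which has probability $1/(T-1)$.
On this event, $c_t=b(f_t-1/N)$ is deterministic, and $a$ equals
\begin{equation}
\label{eq:weights}
a^s=\frac1{Z_s}\big(\underbrace{1,\ldots,1}_{s-1},\ e^{b/s},\ e^{b/(s+1)},\ldots,e^{b/(T-1)},\ e^{2b/T}\big),
\end{equation}
where $Z_s$ is the normalizing sum. Using $z_T=q$ for the last column, we get
\begin{equation}
\label{eq:gh}
g_{ts}=a^s_th^s_t\ \text{ with }\ h^s_t=\sum_ua^s_u\,\E[v_t-v_u\mid r=s]\quad(s<T),
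\qquad g_{TT}=\sum_{s<T}g_{Ts}.
\end{equation}
Let $S_s=\{s+1\}$ for $s\le T-2$, and $S_{T-1}=\{T-1,T\}$.
Given $r=s$, the positions in $S_s$ hold $y$, and any other position does so with probability at most $1/(N-1)$.
Also $\hat p\le e/N$, since the logits lie in an interval of length $\alpha\le1$.
So $\E[v_t\mid r=s]-\ind{t\in S_s}$ lies in $[-\frac eN,\frac1{N-1}]$, an interval of length at most $4/N\le\delta$. Therefore
\begin{equation}
\label{eq:signal}
\E[v_t-v_u\mid r=s]=\ind{t\in S_s}-\ind{u\in S_s}\pm\delta.
\end{equation}
The left side is exactly zero if $t=u$, or if $t$ and $u$ are the two trigger positions $s$ and $T$.

\subsection{Learning $W_O^2$}

At zero, $a$ and $\hat p$ are uniform, so $-\tr\nabla_OL=\E\sum_ta_tv_t=m/T-1/N$, where $m$ is the expected number of occurrences of $y$ in $z_{1:T}$.
Given $r$, this expected number is $2$ or $1+\frac{T-3}{N-1}$, so $1\le m\le2$.
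By Lemma~\ref{lem:sym}, the first step gives $O=\alpha\Pi$ with
\[
\alpha=\frac{\eta_1}{N-1}\Big(\frac mT-\frac1N\Big)\in\Big[\frac{\eta_1}{2NT},\frac{2\eta_1}{NT}\Big].
\]
This proves (i), and shows that $0<\alpha\le1$.

\subsection{Learning $W_K^2$}

Here $b=0$, so \eqref{eq:gh} and~\eqref{eq:signal} give $Tg_{ts}=\ind{t\in S_s}-|S_s|/T\pm\delta$ for $s<T$.
Averaging each row yields
\[
\begin{array}{c|cccc}
 & t=1 & 2\le t\le T-2 & t=T-1 & t=T\\ \hline
\rule{0pt}{13pt}T\bar g_t & -\frac1T\pm\delta & \frac1t-\frac1T\pm\delta & \frac1{T-1}\pm\delta & 0\pm2\delta
\end{array}
\]
The main terms add up to $\sum_{t<T}\frac1t-2+\frac2T$, which equals $\frac13$ at $T=4$ and increases with $T$.
The errors add up to at most $(T+1)\delta\le\frac5{16}$.
Hence $\sum_t\bar g_t\ge\frac1{48T}$, and (ii) follows from~\eqref{eq:two} and Lemma~\ref{lem:sym}.

\subsection{Learning $W_K^1$}
\label{app:step3}

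Now $b=\beta>0$.
By~\eqref{eq:two}, item (iii) says that $g_{t,t-1}$ is the unique largest entry of row $t$, for each $t\ge2$.

Let $s\le T-2$. In~\eqref{eq:weights}, position $s+1$ weighs no more than position $s$, so $a^s_{s+1}\le\frac12$, and it weighs at least as much as any position outside $\{s,T\}$.
Inserting~\eqref{eq:signal} into~\eqref{eq:gh} gives
\begin{align}
h^s_{s+1}&\ge(1-\delta)(1-a^s_{s+1})>\delta, \label{eq:label}\\
h^s_t&\le\delta &&\text{for }t\ne s+1, \label{eq:other}\\
h^s_t&\le a^s_{s+1}\big(-1+(T-2)\delta\big)<0 &&\text{for }t\in\{s,T\}. \label{eq:trigger}
\intertext{For $s=T-1$, it gives}
h^{T-1}_t&=(T-2)(1\pm\delta)/Z_{T-1}>0 &&\text{for }t\in\{T-1,T\}. \label{eq:last}
\end{align}

\paragraph{Rows $t<T$.}
By~\eqref{eq:label}, $g_{t,t-1}>\delta a_t^{t-1}$.
For $s<t-1$ we have $Z_s\ge Z_{t-1}$, so~\eqref{eq:other} gives $g_{ts}\le\delta a_t^s\le\delta a_t^{t-1}$.
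The diagonal entry $g_{tt}$ is negative by~\eqref{eq:trigger}, unless $t=T-1$.

\paragraph{Row $T$.}
By~\eqref{eq:trigger} and~\eqref{eq:last}, $g_{Ts}<0<g_{T,T-1}$ for $s\le T-2$.
Hence $g_{TT}=\sum_{s<T}g_{Ts}<g_{T,T-1}$ as well.

\paragraph{The entry $g_{T-1,T-1}$.}
Put $\omega=e^{b/(T-1)}$ and $x=e^{b/(T-2)}-1$.
Then $Z:=Z_{T-1}=T-2+\omega+e^{2b/T}$ and $Z_{T-2}=Z+x$.
Since $T\ge4$, we have $x\le e^{2b/T}-1$. By~\eqref{eq:label},
\[
\frac{g_{T-1,T-2}}{(1-\delta)\,\omega}\ \ge\ \frac1{Z+x}-\frac{\omega}{(Z+x)^2}\ \ge\ \frac{Z-x-\omega}{Z^2}\ \ge\ \frac{T-1}{Z^2}.
\]
On the other hand, $g_{T-1,T-1}\le(1+\delta)(T-2)\,\omega/Z^2$ by~\eqref{eq:last}.
As $(1+\delta)(T-2)<(1-\delta)(T-1)$, this proves (iii).

\subsection{The trained network}

By (ii), every large enough $\eta_2$ gives $e^\beta/(e^\beta+T-1)>1-\varepsilon$. Fix such an $\eta_2$ and let $\eta_3\to\infty$.
By (iii), $A_{t,t-1}\to1$ for all $t\ge2$.
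On a sequence with $r\ge2$, it follows that $c_t\to\beta(\ind{t=r+1}-1/N)$, and so $a_{r+1}\to e^\beta/(e^\beta+T-1)$.
For large $\eta_3$ we thus have $A_{t,t-1}>1-\varepsilon$, $a_{r+1}>1-\varepsilon$, and $\xi_y-\xi_i\ge\alpha(2a_{r+1}-1)>0$ for all $i\ne y$.
The claims of the theorem are finitely many strict inequalities between continuous functions of the tables, so by Lemma~\ref{lem:reduce} they hold with probability tending to one as $d\to\infty$.
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Variants of the Simplified Architecture}
\label{app:variants}

The derivation in~\cite[Appendix~B.3]{bietti} changes the model from one step to the next.
We check here that each of our steps also holds in the variant used there.
Theorem~\ref{thm:main} does not depend on this section.

\paragraph{Additional terms in the residual stream.}
In the first step of~\cite{bietti}, the values also contain $p_t$ and the first-layer average of $\Phi_1(w_E(z_s)+p_s)$.
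In the second, the queries and values are $w_E(z_t)+p_t$, and the keys are these averages.
The vectors $w_E(j)$, $p_t$, $\Phi_1w_E(j)$, $\Phi_1p_t$ are jointly orthonormal in the limit, by the two variance bounds in Appendix~\ref{app:tables}, and so are their images under $W_V^2$.
Lemma~\ref{lem:reduce} therefore applies to larger tables, which contain $O$ and $K$ as blocks.

In the first step, $\hat p$ is still uniform, so the gradient on the block $O$ is unchanged and (i) holds.
The gradient on the entry pairing $w_U(i)$ with $W_V^2p_t$ is proportional to $\mathbb P(y=i)-1/N=0$.
The positional part of the values thus has no effect on the logits in the second step.
Attention is still uniform there, so $\partial\ell/\partial c_t$ and $\partial c_t/\partial K$ are unchanged, and (ii) holds.

\paragraph{Linearized attention.}
The third step of~\cite{bietti} linearizes the second softmax at zero and sets $\hat p=1/N$.
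This amounts to using uniform weights in the definition of $g$, while keeping the factor $b=\beta$ in~\eqref{eq:two}.
Estimate~\eqref{eq:signal} still holds, and the comparisons in Appendix~\ref{app:step3} remain valid with $b=0$ in~\eqref{eq:weights}, so (iii) holds.
Explicitly, for $s\le t$ and $2\le t\le T-2$,
\[
P_{ts}=\frac{\eta_3\alpha\beta}{T(T-1)\,t}\Big(\ind{s=t-1}-\frac1t\pm\frac8N\Big).
\]
Since $\mathbb P(r=t-1)=1/(T-1)$, this agrees with the final formula of~\cite[Appendix~B.3]{bietti} up to a factor $T/(T-1)$.

\end{document}
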